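\documentclass[letterpaper,onecolumn,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\mathrm{T}}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Strict Hierarchy in the Number of Model Evaluation Points\\ of Observers Designed from Jacobian Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observers designed from element-wise Jacobian bounds evaluate the model at points that are shifted from the state estimate by output injection. Quadratic Lyapunov analysis cannot show that a second point is ever needed, and in continuous time a single point can be moved arbitrarily fast. This paper shows that, nevertheless, each additional point strictly enlarges the family of bounds for which one observer converges for every time-varying plant within the bounds. For every $N\ge2$, bounds in dimension three are given for which $N$ points suffice and no deterministic causal observer with $N-1$ points converges, whatever its memory. Bounds in dimension eight are given for which an extended Luenberger observer with two constant injection gains converges, while every one-point observer fails. With one extra measured state, both separations hold for time-invariant plants, for observers that depend continuously on the model and commute with uniform motion of the coordinate frame.
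\end{abstract}

\section{Introduction}

Output feedback control of nonlinear systems often relies on observers whose gains are computed from element-wise bounds on the Jacobian of the model \cite{ZBB,PR}. The model itself enters such an observer only through online evaluation, and the point of evaluation is a design variable. The circle criterion observer shifts this point by a multiple of the output error \cite{AK,AC}, and later designs use further gains of this kind \cite{WRB,ZR}. For $\dot x=f(x)+g(x)u$, $y=Cx$, the observer that Ogri, Mahmud, Bell, and Kamalapurkar \cite{Ogri} combine with reinforcement learning can be written as
\begin{equation}\label{eq:source}
\dot{\hat x}=f(\hat x+H\eta)+g(\hat x+K\eta)u+(L-M_{f_1}H-M_{g_1}uK)\eta,\qquad \eta\coloneqq y-C\hat x,
\end{equation}
where $M_{f_1}$ and $M_{g_1}$ are the lower Jacobian bounds. It evaluates the model at two points. This paper asks whether the second point can be indispensable, and whether the same can be true of a third, a fourth, and so on.

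Two considerations suggest that one point should be enough. First, the designs above, like the recent design in \cite{Annabi}, are certified by quadratic Lyapunov functions. For bounded Jacobians, a classical argument \cite{Tsinias,SP} turns a quadratic certificate for \eqref{eq:source} into one for an observer with no injection at all. Second, a single point can visit arbitrarily many locations in any time interval, so it appears able to imitate several points by time sharing. In particular, no lower bound can come from counting evaluations.

The closest earlier results address other questions. Nonlinear state feedback is shown to be stronger than linear state feedback for uncertain time-varying systems in \cite{BM}. Supervisory observers achieve a given accuracy if they contain sufficiently many copies of the model \cite{Chong}, but that number is not shown to be necessary. The sample size bounds in \cite{BBL} concern one algorithm, the particle filter, in high dimension. No published result appears to separate observers by the number of simultaneous evaluation points.

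Three results are established. Throughout, observers are deterministic, measurements are exact, and one observer has to serve all plants that satisfy the bounds.
\begin{enumerate}
\item The second injection gain in \eqref{eq:source} is not redundant. For certain bounds in dimension eight, \eqref{eq:source} with $u\equiv1$ and $H\ne K$ converges globally and exponentially for every time-varying plant. No one-point observer keeps the error uniformly bounded (Theorems~\ref{thm:two} and~\ref{thm:notone}). This excludes every choice $H=K$, the extended Kalman filter, and every time sharing scheme.
\item The hierarchy is strict at every level. For each $N\ge2$, there are bounds in dimension three, with one output and two uncertain entries, for which exactly $N$ points are needed to serve all time-varying plants (Theorems~\ref{thm:bank} and~\ref{thm:hierarchy}). No such bounds exist in dimension two (Proposition~\ref{prop:quad}).
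\item With one extra measured state, both separations persist when uniform exponential convergence is required only for time-invariant plants, provided the observer satisfies two regularity conditions that \eqref{eq:source} and the extended Kalman filter satisfy (Corollary~\ref{cor:ti}).
\end{enumerate}
The lower bounds adapt the resisting oracle method of \cite{NY} to continuous time. The $N$-point observer uses interval refinement, an idea familiar from estimation over finite-rate channels \cite{TM} and from \cite{Chong}.

Section~\ref{sec:problem} defines the class of observers, and Section~\ref{sec:quad} treats cases where one point suffices. The two estimators are constructed in Section~\ref{sec:est}. Section~\ref{sec:ind} develops the tool used for the lower bounds of Section~\ref{sec:lower}. Section~\ref{sec:ti} covers time-invariant plants, and Section~\ref{sec:conc} discusses limitations.

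\section{Problem Formulation}\label{sec:problem}

A known input is absorbed into the time dependence of the model, so that the system reads
\begin{equation}\label{eq:plant}
\dot x=F(t,x),\qquad y=Cx,\qquad x(0)=x_0\in\R^n .
\end{equation}
A \emph{box} is a set $\M\subset\R^{n\times n}$ defined by finite lower and upper bounds on each entry. The two bounds may coincide.

\begin{assum}\label{ass:box}
The function $F:\R_{\ge0}\times\R^n\to\R^n$ is measurable in $t$ and smooth in $x$, it is bounded on bounded sets together with each of its $x$-derivatives, and $\partial_xF(t,x)\in\M$ for all $(t,x)$.
\end{assum}

Such an $F$ is called a \emph{plant}, and a pair $(F,x_0)$ is called an \emph{experiment}. Two elementary facts are used repeatedly. Since $\M$ is convex,
\begin{equation}\label{eq:mvt}
F(t,x)-F(t,p)=M(x-p),\qquad M\coloneqq\int_0^1\partial_xF(t,p+\varsigma(x-p))\,d\varsigma\in\M .
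\end{equation}
Also, if $m(\cdot)$ is smooth and $r>0$, then under the change of coordinates
\begin{equation}\label{eq:frame}
x=m(s)+re^{\nu s}\bar x,\qquad s\coloneqq t-t_0,
\end{equation}
a vector field for $\bar x$ with Jacobian in $\M$ becomes a vector field for $x$ with Jacobian in $\M+\nu I$.

\begin{definition}\label{def:obs}
An \emph{$N$-point observer} for $(\M,C)$ assigns to every experiment an estimate $\hat x:\R_{\ge0}\to\R^n$ and evaluation points $p_1,\dots,p_N:\R_{\ge0}\to\R^n$. The $p_j$ are right-continuous with left limits, and the assignment is causal in the following sense. Let $t\ge0$, let $(F,x_0)$ have evaluation points $p_j$, and let $(F',x_0')$ be another experiment such that
\begin{enumerate}
\item[(a)] the two outputs agree on $[0,t]$, and
\item[(b)] $F'(s,\cdot)=F(s,\cdot)$ in a neighborhood of $p_j(s)$, for every $j$ and every $s<t$.
\end{enumerate}
Then the two experiments have the same estimate and the same evaluation points on $[0,t]$.
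\end{definition}

An observer is \emph{convergent} if there are $c,\alpha>0$ such that, in every experiment, the error $\tilde x\coloneqq x-\hat x$ satisfies
\begin{equation}\label{eq:conv}
\|\tilde x(t)\|\le ce^{-\alpha t}\|x_0\|,\qquad t\ge0 .
\end{equation}
The quantity of interest is $N^*(\M,C)$, the least $N\ge1$ for which a convergent $N$-point observer exists, with $N^*=\infty$ if there is none.

\begin{remark}\label{rem:scope}
Definition~\ref{def:obs} places no limit on memory, on computation, or on the speed of the points. It includes the constant-gain observers
\begin{equation}\label{eq:gains}
\dot{\hat x}=\sum_{j=1}^N\Pi_jF(t,\hat x+H_j\eta)+L\eta,\qquad \hat x(0)=0,\qquad \sum_{j=1}^N\Pi_j=I .
\end{equation}
For $N=2$, this is \eqref{eq:source} with $f=\Pi_1F$, $g=\Pi_2F$, $u\equiv1$, and a renamed linear gain. Because (b) reveals all derivatives at $p_j$, the extended Kalman filter is a one-point observer. The definition excludes estimators that re-evaluate the model at past times, such as moving horizon estimators \cite{SM}, and designs that process the whole model offline \cite{AP}.
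\end{remark}

\section{Quadratic Certificates and Planar Systems}\label{sec:quad}

This section records two situations in which additional points are useless. Part (i) below is the classical argument of \cite{Tsinias,SP}, included for comparison.

\begin{proposition}\label{prop:quad}
(i) If an observer of the form \eqref{eq:gains} admits a Lyapunov function $\tilde x^\tr P\tilde x$, $P\succ0$, whose derivative is negative definite for every plant, then $N^*=1$. (ii) If $n\le2$, then $N^*\in\{1,\infty\}$.
\end{proposition}

\begin{proof}
(i) For the plant $F=Mx$ and an error in $\ker C$, all correction terms vanish. Hence
\begin{equation}\label{eq:ker}
v^\tr PMv<0\qquad\text{for all }M\in\M,\ v\in\ker C\setminus\{0\}.
\end{equation}
By compactness, there is $\kappa>0$ with $v^\tr PMv<\kappa\|Cv\|^2$ for all $M\in\M$ and all unit vectors $v$. By \eqref{eq:mvt}, the observer $\dot{\hat x}=F(t,\hat x)+\kappa P^{-1}C^\tr\eta$, $\hat x(0)=0$, is convergent.

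(ii) Let $N^*<\infty$. For a linear plant $M(t)x$, a solution with zero output receives the same estimate as the zero solution, and that estimate is zero by \eqref{eq:conv}. So all such solutions decay uniformly and exponentially. If $C=0$, then \eqref{eq:mvt} shows that $\dot{\hat x}=F(t,\hat x)$ is convergent. If $\ker C=\{0\}$, then \eqref{eq:ker} holds trivially.

In the remaining case, $\ker C$ is spanned by a unit vector $v$, and the decay just noted shows that the compact convex set $\M v$ misses the ray $\R_{\ge0}v$. Separation, followed by a small perturbation, gives $l$ with $l^\tr Mv<0<l^\tr v$ for all $M\in\M$. The matrix $P=ll^\tr/(l^\tr v)+I-vv^\tr$ is positive definite and $Pv=l$, so \eqref{eq:ker} holds.
\end{proof}

\section{State Estimators}\label{sec:est}

In this section, two families of boxes are introduced and a convergent observer is constructed for each.

\subsection{Two constant injection gains}

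Let $x=(z_1,z_2,w_1,w_2,a_1,a_2,v_+,v_-)$ and $Cx=a_1-a_2$. Write $v=(v_+,v_-)$, $h=10^7$, and $\mu=2\cdot10^5$. Let $\mathcal A_0$ be the set of matrices of the linear systems
\begin{equation}\label{eq:A}
\begin{aligned}
\dot z_i&=\tfrac14(\gamma_i^\tr v-z_i)+\psi_ia_1, &\qquad \dot w_i&=h(z_i-w_i+0.9\,\phi_i^\tr v),\\
\dot a_i&=-h(a_i+\chi_iw_i), & \dot v_\pm&=\tfrac12(z_1\pm z_2)-v_\pm,
\end{aligned}
\end{equation}
where $\gamma_i,\phi_i\in[-1,1]^2$, $\chi_i\in[0,1]$, and $\psi_i\in[0,\mu]$ for $i=1,2$. Each scalar parameter occupies one entry, so $\mathcal A_\alpha\coloneqq\mathcal A_0-\alpha I$ is a box. The variables $v_1\coloneqq v_++v_-$ and $v_2\coloneqq v_+-v_-$ satisfy
\[
\dot v_i=z_i-v_i,\qquad |v_+|+|v_-|=\max\{|v_1|,|v_2|\}.
\]

Both $z$-equations depend on $a_1$, for which two estimates are available, namely $\hat a_1$ and $\hat a_2+y$. The observer uses one in each equation. With $\Pi$ the coordinate projection onto $z_2$ and $K$ the unit vector of $a_1$, it is
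\begin{equation}\label{eq:two}
\dot{\hat x}=(I-\Pi)F(t,\hat x)+\Pi F(t,\hat x+K\eta),\qquad \hat x(0)=0 .
\end{equation}
Since the lower bound on $\psi_2$ is zero, this is exactly \eqref{eq:source} with $f=(I-\Pi)F$, $g=\Pi F$, $u\equiv1$, and $H=L=0$.

\begin{theorem}\label{thm:two}
For every $\alpha>0$, the observer \eqref{eq:two} is convergent for $(\mathcal A_\alpha,C)$.
\end{theorem}

\begin{proof}
The $a_1$-component of $x-(\hat x+K\eta)$ is $\tilde a_2$. By \eqref{eq:mvt}, the scaled error $e^{\alpha t}\tilde x$ therefore satisfies \eqref{eq:A} with time-varying parameters and with $\psi_ia_1$ replaced by $\psi_ia_i$. Denote its components by the letters used in \eqref{eq:A}, and consider the norm
\[
V\coloneqq\max_{i=1,2}\max\left\{|v_i|,\ |z_i|,\ \frac{|w_i-z_i|}{0.95},\ |a_i+z_i|\right\}.
\]
To show that $V$ is nonincreasing, it suffices, by homogeneity and symmetry, to take $V=1$ and check that any of these linear forms that equals one has a nonpositive derivative. Note that $|a_i|\le2$ and $|\dot z_i|\le2\mu+\frac12$.
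\begin{itemize}
\item If $v_i=1$, then $\dot v_i=z_i-1\le0$.
\item If $z_i=1$, then $a_i\le0$ and $\gamma_i^\tr v\le1$, so $\dot z_i\le0$.
\item If $w_i-z_i=0.95$, then $\dot w_i-\dot z_i\le-0.05h+2\mu+\frac12<0$.
\item If $a_i+z_i=1$, then $a_i=1-z_i\in[0,2]$ and $\dot z_i\le(\mu+\frac14)a_i$. Also $a_i+w_i\ge0.05$, so $a_i+\chi_iw_i\ge\min\{a_i,0.05\}\ge a_i/40$. Hence $\dot a_i+\dot z_i\le(\mu+\frac14-h/40)a_i\le0$.
\end{itemize}
Thus $V(\tilde x(t))\le e^{-\alpha t}V(x_0)$.
\end{proof}

\subsection{A bank of $N$ copies}

Let $x=(y,b,a)$ and $C=[1\ \ 0\ \ 0]$. For $\lambda,T>0$, define the box
\begin{equation}\label{eq:B}
\mathcal B_{\lambda,T}\coloneqq\left\{\lambda I+\begin{bmatrix}0&1&-\phi\\0&1&\psi\\0&0&0\end{bmatrix}\ :\ \phi\in[1,e^T],\ \psi\in[0,e^T]\right\}.
\end{equation}
The observer consists of $N$ copies $\hat x_j=(y_j,b_j,a_j)$ of the model,
\begin{equation}\label{eq:bank}
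\dot{\hat x}_j=F(t,p_j),\qquad p_j\coloneqq\hat x_j+C^\tr(y-C\hat x_j)=(y,b_j,a_j),\qquad \hat x\coloneqq p_1,
\end{equation}
and a stored interval $\mathcal I$. Initially $\hat x_j=0$ and $\mathcal I=\R$. Time is divided into periods of length $\bar T\coloneqq T+3$, and $s$ denotes the time within a period. Let $q_j^-$ and $q_j^+$ be the means of
\[
q_j(s)\coloneqq e^{-(1+\lambda)s}\frac{d}{ds}(y-y_j)
\]
over $[0,\frac12]$ and $[\bar T-\frac12,\bar T]$, respectively. After integration by parts, these means are computed by integrators, without differentiating $y$. Each period ends with the following reset.
\begin{enumerate}
\item For every $j$, intersect $\mathcal I$ with the closed interval between $a_j(0)$ and $a_j(0)+2(q_j^+-q_j^-)$.
\item Replace $\mathcal I$ by its image under $\xi\mapsto a_1(\bar T)+e^{\lambda\bar T}(\xi-a_1(0))$.
\item Set every $y_j$ to $y$ and every $b_j$ to $b_1(\bar T)+e^{(1+\lambda)\bar T}q_1^-$. Place $a_1,\dots,a_N$ at the points that divide $\mathcal I$ into $N+1$ equal parts.
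\end{enumerate}

\begin{theorem}\label{thm:bank}
If $e^{\lambda(T+3)}<N+1$, then \eqref{eq:bank} with these resets is a convergent $N$-point observer for $(\mathcal B_{\lambda,T},C)$.
\end{theorem}

\begin{proof}
Let $\tilde a_j=a-a_j$ and $\tilde b_j=b-b_j$. By \eqref{eq:mvt}, there are $\phi_j(s)\in[1,e^T]$ and $\psi_j(s)\in[0,e^T]$ such that, within a period, $\tilde a_j(s)=e^{\lambda s}\tilde a_j(0)$ and
\begin{align}
e^{-(1+\lambda)s}\tilde b_j(s)&=\tilde b_j(0)+\tilde a_j(0)\int_0^se^{-\varsigma}\psi_j(\varsigma)\,d\varsigma,\label{eq:b}\\
q_j(s)&=\tilde b_j(0)+\tilde a_j(0)\left(\int_0^se^{-\varsigma}\psi_j(\varsigma)\,d\varsigma-e^{-s}\phi_j(s)\right).\label{eq:q}
\end{align}
The integral is nondecreasing in $s$ and at most $e^T$. Hence $q_j^+-q_j^-=\Gamma_j\tilde a_j(0)$, where
\[
\tfrac12<e^{-1/2}-e^{-5/2}\le\Gamma_j\le2e^T .
\]
Each interval in step 1 therefore contains $a(0)$, and step 2 maps $a(0)$ to $a(\bar T)$. By induction, $a\in\mathcal I$ at the start of every period.

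After the first period, the length of $\mathcal I$ is at most a constant times $\|x_0\|$. In each later period, the intersection formed in step 1 has none of the points $a_j(0)$ in its interior, so it lies in one of the $N+1$ parts. The length of $\mathcal I$ is thus multiplied by at most $e^{\lambda\bar T}/(N+1)<1$, and the errors $\tilde a_j$ decay exponentially. By \eqref{eq:b} and \eqref{eq:q}, the reset cancels $\tilde b_1(0)$ and leaves an error in $b$ of at most $2e^{T+(1+\lambda)\bar T}|\tilde a_1(0)|$. Together with \eqref{eq:b}, this gives \eqref{eq:conv}.
\end{proof}

\section{Indistinguishable Plants}\label{sec:ind}

Two experiments are called \emph{indistinguishable up to $t$} if (a) and (b) of Definition~\ref{def:obs} hold. By causality, this is an equivalence relation that involves the plants only on $[0,t)$. Plants can therefore be constructed one time interval after another. Whenever a plant is needed for all time, it is extended by a fixed linear plant.

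The lower bounds use $N+1$ separated zones of the state space. At every instant one zone contains no evaluation point, and the plants can differ there unnoticed. However fast the points move, some zone is free for a fraction $1/(N+1)$ of the time. Since the points react to the plant, the choice of the zone must be shown to be well posed.

Let $Z_1,\dots,Z_{N+1}\subset\R$ be closed sets at positive distance from each other, let $\ell(t,x)$ be continuous and real-valued, and let $\Theta$ be continuous, positive, and bounded on $[t_0,\infty)$. A \emph{schedule} is a measurable function $\iota:[t_0,\infty)\to\{1,\dots,N+1\}$. For a given schedule, $\theta_i(t)$ denotes the measure of $\{s\in[t_0,t]:\iota(s)=i\}$, and $t_1$ denotes the first time at which $\max_i\theta_i(t)=\Theta(t)$. Since $\sum_i\theta_i(t)=t-t_0$,
\begin{equation}\label{eq:duration}
t_1-t_0\le(N+1)\sup\Theta .
\end{equation}

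\begin{lemma}\label{lem:schedule}
Consider an $N$-point observer and a family of experiments that are indistinguishable up to $t_0$. Suppose that, for every schedule, the members are continued on $[t_0,t_1)$ so that
\begin{enumerate}
\item[(i)] the vector field of each member at time $t$ is determined by $t$, $\iota(t)$, and the numbers $\theta_i(t)$;
\item[(ii)] all members satisfy Assumption~\ref{ass:box} and have the same output; and
\item[(iii)] at time $t$, all the vector fields agree on $\{x:\ell(t,x)\notin Z_{\iota(t)}\}$.
\end{enumerate}
Then, for some schedule, the members are indistinguishable up to $t_1$.
\end{lemma}

\begin{proof}
Let the distances between the $Z_i$ be at least $3\delta>0$. Fix one member, and write $\ell_j(t)\coloneqq\ell(t,p_j(t))$ for its evaluation points. Set $s_0=t_0$, and suppose that a schedule on $[t_0,s_k)$ makes the family indistinguishable up to $s_k$ and that $t_1$ has not been reached.

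By causality, the $N$ numbers $\ell_j(s_k)$ do not depend on the continuation. Some $Z_i$ is at distance greater than $\delta$ from all of them. Continue the schedule with the constant value $i$, and let $s_{k+1}$ be the earlier of $t_1$ and the first time after $s_k$ at which some $\ell_j$ lies in $Z_i$. By right continuity, that first time is attained if it is finite, and $s_{k+1}>s_k$. The set in (iii) is open, so the family is indistinguishable up to $s_{k+1}$. If $s_{k+1}=t_1$, the proof is complete. Otherwise $|\ell_j(s_{k+1})-\ell_j(s_k)|>\delta$ for some $j$, and the step is repeated.

If the procedure never stops, then $s_k$ increases to a finite limit $s_\infty$ by \eqref{eq:duration}. The resulting schedule, extended arbitrarily, defines a plant for the fixed member. By (i) and causality, this plant produces the values $\ell_j(s_k)$ found above. Then some $p_j$ has no left limit at $s_\infty$, which contradicts Definition~\ref{def:obs}.
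\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, both estimators of Section~\ref{sec:est} are shown to use the least possible number of points. Each proof proceeds in rounds, and $s$ denotes the time since the start of the current round.

\subsection{One point cannot replace two gains}

The construction keeps two indistinguishable trajectories. Whichever one the observer is not watching splits into two, and the new pair ends up farther apart than the old one.

\begin{theorem}\label{thm:notone}
There is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and every one-point observer for $(\mathcal A_\alpha,C)$, the supremum of $\|\tilde x(t)\|$ over all $t\ge0$ and all experiments with $\|x_0\|\le1$ is infinite. In particular, $N^*(\mathcal A_\alpha,C)=2$.
\end{theorem}

\begin{proof}
For $k=1,2$, define the compact set
\[
\Xi_k\coloneqq\{x:\ a_1=a_2=0,\ \ 4z_k+v_k=5,\ \ |z_i|,|w_i|,|v_i|\le2\ \text{for } i=1,2\}.
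\]
A round starts with two indistinguishable experiments whose states are $m\pm r\xi$, where $\xi\in\Xi_k$ for some $k$. At $t=0$, this holds with $m=0$, any $\xi\in\Xi_1$, and $r=1/\|\xi\|$. The round is described in the coordinates $x=m+re^{-\alpha s}\bar x$, with bars omitted. All plants have the form
\begin{equation}\label{eq:adv1}
\begin{aligned}
\dot z_i&=\tfrac14(v_k-z_i)+\Psi_i(s,a_1), &\qquad \dot w_i&=h(z_i-w_i+0.9\,v_k),\\
\dot a_i&=-h(a_i+X_i(s,w_i)), & \dot v_i&=z_i-v_i,
\end{aligned}
\end{equation}
where $\Psi_i$ has slope in $[0,\mu]$ and $X_i$ has slope in $[0,1]$. By \eqref{eq:frame}, their Jacobians in the original coordinates lie in $\mathcal A_\alpha$.

\emph{Settling.} First let $\Psi_i=X_i=0$ in both experiments. Then $a_1=a_2=0$, the quantity $4z_k+v_k$ is constant, $z_k-v_k$ decays, and the other variables form a stable cascade. Hence there is a time $T_0$, independent of $\alpha$, $k$, and $\xi$, at which $z_i$ and $v_i$ are within $0.01$ of $\pm1$ and $w_i$ is within $0.01$ of $\pm1.9$. The experiments are called upper and lower according to this sign.

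\emph{Splitting.} Choose smooth functions $X$ and $Y$ such that
\begin{gather*}
0\le X'\le1,\qquad X(w)=\pm0.1\ \text{ for }\pm w\ge0.2,\\
0\le Y'\le\mu,\qquad Y(a)=0\ \text{ for }a\le0.02,\qquad Y(a)=3000\ \text{ for }a\ge0.05 .
\end{gather*}
For $s\ge T_0$, all experiments use $X_1(w)=X(w+1.5)$ and $X_2(w)=X(w-1.5)$. At $s=T_0+1/h$, duplicate both experiments and start a schedule with
\[
\ell=a_1,\qquad Z_1=(-\infty,-0.02],\qquad Z_2=[0.02,\infty),\qquad \Theta=10^{-3}.
\]
The upper duplicate uses $\Psi_1(a)=-Y(-a)$ while $\iota=1$. The lower duplicate uses $\Psi_2(a)=Y(a)$ while $\iota=2$. In every other case $\Psi_i=0$. Conditions (i) and (iii) of Lemma~\ref{lem:schedule} hold, and it remains to verify that the outputs agree. It is claimed that
\begin{equation}\label{eq:claim}
a_1=a_2=\mp0.1\,\bigl(1-e^{-h(s-T_0)}\bigr),
\end{equation}
with the minus sign for the two upper experiments.

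Take \eqref{eq:claim} as a candidate, and solve the other equations in \eqref{eq:adv1}. Since $|a_1|\ge0.05$ once the schedule starts, the terms $\Psi_i$ displace $z_1$ of the upper duplicate by $-3000\,\theta_1\in[-3,0]$, and $z_2$ of the lower duplicate by $3000\,\theta_2\in[0,3]$. By \eqref{eq:duration}, splitting lasts less than $0.003$. While $|z_i|,|v_i|\le3$, the remaining terms in $\dot z_i$ and $\dot v_i$ have magnitude at most $6$, so they contribute less than $0.02$. These bounds therefore persist, and apart from the two displacements, $z_i$ and $v_i$ stay within $0.03$ of $\pm1$.

Each $w_i$ stays in the convex hull of $w_i(T_0)$ and the values taken by $z_i+0.9v_k$ after $T_0$. Thus $|w_i|\le2$, and
\[
w_1\ge-1.2,\quad w_2\ge1.8\quad\text{(upper)},\qquad\qquad w_1\le-1.8,\quad w_2\le1.2\quad\text{(lower)}.
\]
It follows that $X_1(w_1)=X_2(w_2)=\pm0.1$, so the candidate solves \eqref{eq:adv1}. By uniqueness, \eqref{eq:claim} holds. All four outputs equal $Cm$, and Lemma~\ref{lem:schedule} provides a schedule that keeps the experiments indistinguishable until $\theta_{k'}=10^{-3}$ for some $k'$.

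\emph{Restarting.} Keep the two upper experiments if $k'=1$, and the two lower ones if $k'=2$. Half of their difference, with a suitable sign, is a vector $\xi'$ with
\[
a_1=a_2=0,\qquad z_{k'}\ge1.47,\qquad |v_{k'}|\le0.03,\qquad |z_i|,|w_i|,|v_i|\le2 .
\]
Hence $\kappa\coloneqq(4z_{k'}+v_{k'})/5\ge1.17$ and $\xi'/\kappa\in\Xi_{k'}$. The next round starts with $r'\ge1.17\,e^{-\alpha(T_0+1)}r$. For $\alpha\le\alpha_0\coloneqq\ln(1.1)/(T_0+1)$, the values of $r$ tend to infinity. The two experiments at the start of a round share one estimate, so one of them has an error of at least $r\|\xi\|$. Since $\Xi_1\cup\Xi_2$ is bounded away from zero, the supremum is infinite. The value of $N^*$ now follows from Theorem~\ref{thm:two}.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:quad}, no observer of the form \eqref{eq:gains} has a quadratic Lyapunov function for this box. The benefit of the second gain is therefore invisible to matrix inequalities derived from such functions.
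\end{remark}

\subsection{Every number of points occurs}

\begin{theorem}\label{thm:hierarchy}
Let $N\ge2$, $T\ge18N^3$, and $e^{\lambda T}=N+\frac12$. Then $N^*(\mathcal B_{\lambda,T},C)=N$. Moreover, for every $(N-1)$-point observer and every neighborhood of the origin, there is an experiment whose state stays in that neighborhood and whose estimation error does not tend to zero.
\end{theorem}

\begin{proof}
Since $\ln(N+\frac12)<N/2$, the hypotheses give $\lambda<1/(36N^2)$. Hence $3\lambda<\frac1{2N+2}\le\ln\frac{N+1}{N+1/2}$, and Theorem~\ref{thm:bank} yields $N^*\le N$. It remains to prove the last assertion. Set
\[
\epsilon\coloneqq\frac1{12N},\qquad \varrho\coloneqq\frac{1-3\epsilon}{N},\qquad \tau\coloneqq T-6N .
\]
Then $\varrho e^{\lambda T}=(1-\frac1{4N})(1+\frac1{2N})\ge1+\frac3{16N}$, and $\ln(1+\frac3{16N})\ge\frac3{16N+3}>\frac1{6N}>6N\lambda$. Therefore
\begin{equation}\label{eq:growth}
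\varrho e^{\lambda\tau}>1 .
\end{equation}

\emph{Zones.} Let $\omega$ be smooth, even, and nonincreasing on $\R_{\ge0}$, with $\omega=1$ on $[0,1-2\epsilon]$, $\omega=0$ on $[1-\epsilon,\infty)$, and $|\omega'|\le2/\epsilon$. Let $\sigma(a)\coloneqq a\,\omega(|a|+\epsilon)$. For $i=1,\dots,N$, put $c_i\coloneqq-1+(2i-1)/N$ and
\[
\omega_i(a)\coloneqq\omega(N(a-c_i)),\qquad \sigma_i(a)\coloneqq\frac{\sigma(N(a-c_i))}{N},\qquad S(a)\coloneqq\frac2\epsilon\Bigl(a-\sum_{i=1}^N\sigma_i(a)\Bigr).
\]
The functions $\omega_i$ and $\sigma_i$ vanish outside $Z_i\coloneqq\{a:|a-c_i|\le(1-\epsilon)/N\}$, and these intervals are disjoint. The definitions give
\begin{equation}\label{eq:cut}
\sigma_i\omega_i=\sigma_i,\qquad |\sigma_i|\le\frac1N,\qquad -\frac2\epsilon\le\sigma_i'\le1,\qquad |\omega_i'|\le\frac{2N}\epsilon,\qquad 0\le S'\le\frac6{\epsilon^2}.
\end{equation}
In addition, $S'=2/\epsilon$ wherever some $\omega_i'\ne0$, while $\sigma_i'=1$ and $S'=0$ on $J_i\coloneqq[c_i-\varrho,c_i+\varrho]$.

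\emph{One round.} A round starts with indistinguishable experiments labeled by $\zeta\in[-1,1]$, whose states are $m+r(0,\zeta,\zeta)$ with $Cm=0$. In the coordinates $x=e^{-s}m+re^{\lambda s}\bar x$, with bars omitted, experiment $\zeta$ is continued by
\begin{equation}\label{eq:adv2}
\dot y=b-\beta(s,a),\qquad \dot b=b+\Psi^\zeta(s,a),\qquad \dot a=0 .
\end{equation}
For $s<\tau$, take $\beta=e^sa$ and $\Psi^\zeta=0$, so that all plants coincide. At $s=\tau$, start a schedule with $\ell=a$, the $N$ zones $Z_i$, and $\Theta=1-e^{-s}$, and take
\begin{align*}
\beta(s,a)&=e^s\Bigl(a+(s-\tau)S(a)-\sum_{i=1}^N\theta_i(s)\sigma_i(a)\Bigr),\\
\Psi^\zeta(s,a)&=e^s\bigl(S(a)-\sigma_{\iota(s)}(\zeta)\,\omega_{\iota(s)}(a)\bigr).
\end{align*}
The schedule ends at some $s_1\le\tau+N$. Conditions (i) and (iii) of Lemma~\ref{lem:schedule} are immediate. By the first identity in \eqref{eq:cut}, $\partial_s\beta(s,\zeta)=\beta(s,\zeta)+\Psi^\zeta(s,\zeta)$ almost everywhere. The trajectory of experiment $\zeta$ is therefore $(0,\beta(s,\zeta),\zeta)$, and all outputs vanish.

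The Jacobian bounds clearly hold for $s<\tau$. For $\tau\le s\le s_1$, the inequalities $\theta_i\le1-e^{-s}$ and \eqref{eq:cut} give
\[
1\le e^s(1-\max_i\theta_i)\le\partial_a\beta\le e^{\tau+N}\Bigl(1+\frac{6N}{\epsilon^2}+\frac2\epsilon\Bigr)\le1008N^3e^{T-5N}\le e^T .
\]
Also, $|\sigma_i(\zeta)\omega_i'(a)|\le2/\epsilon=S'(a)$ wherever $\omega_i'(a)\ne0$. Hence $0\le\partial_a\Psi^\zeta\le6e^{\tau+N}/\epsilon^2\le e^T$. By \eqref{eq:frame}, the Jacobians in the original coordinates lie in $\mathcal B_{\lambda,T}$.

Lemma~\ref{lem:schedule}, applied with $N-1$ points, now keeps the whole family indistinguishable up to $s_1$. At that time $\theta_i=1-e^{-s_1}$ for some $i$, so $\partial_a\beta(s_1,\cdot)=e^{s_1}(1-\theta_i)=1$ on $J_i$. After relabeling, the experiments with $\zeta\in J_i$ are in position to start a new round, with
\begin{equation}\label{eq:next}
m'=e^{-s_1}m+re^{\lambda s_1}\bigl(0,\beta(s_1,c_i),c_i\bigr),\qquad r'=\varrho e^{\lambda s_1}r\ge\varrho e^{\lambda\tau}r .
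\end{equation}

\emph{Iteration.} Start at $t=0$ with $m=0$ and $r=r_0>0$. Whenever a round ends with $r'\ge3r_0$, make a cut: of the segment of surviving states, keep only the piece of radius $r_0$ at the end that is farther, in the $a$-coordinate, from the common estimate. Every experiment that is kept has an error of at least $r'-2r_0\ge r_0$ at that time. By \eqref{eq:growth}, there are infinitely many cuts.

The initial states of the surviving experiments form nested compact segments, so one experiment survives all rounds. Its plant is defined for all time because each round lasts at least $\tau$, and its error does not tend to zero. Finally, every round starts with $r<3r_0$. There is thus a constant $c$, independent of $r_0$, such that $\|x-e^{-s}m\|\le cr_0$ throughout each round, and the next center, with or without a cut, has norm at most $e^{-\tau}\|m\|+cr_0$. The trajectory is bounded by a fixed multiple of $r_0$, which can be taken arbitrarily small.
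\end{proof}

\begin{remark}
The obstruction is not a lack of observability. If two distinct trajectories of one plant in $\mathcal B_{\lambda,T}$ have the same output, then the ratio of their differences in $b$ and in $a$ stays in $[1,e^T]$ and grows at least like $e^t$. They are therefore distinguished on any interval longer than $T$. For the parameters of Theorem~\ref{thm:hierarchy}, $N^*=\lfloor e^{\lambda T}\rfloor$ is the integer part of the factor by which the uncertainty in $a$ expands in that time.
\end{remark}

\section{Time-Invariant Plants}\label{sec:ti}

The plants constructed above vary in time, whereas $f$ and $g$ in \cite{Ogri} do not. This section removes the time variation for a class of observers.

\begin{definition}\label{def:reg}
An observer is \emph{regular} if the following hold for each fixed $x_0$.
\begin{enumerate}
\item[(R1)] For every constant vector $d$, replacing $F(t,x)$ by $F(t,x-td)+d$ replaces $\hat x(t)$ by $\hat x(t)+td$.
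\item[(R2)] If $F_k$ and $F$ are plants with $\int_0^t\|F_k(s,\cdot)-F(s,\cdot)\|_{C^1(B)}\,ds\to0$ for every closed ball $B$, then $\hat x_k(t)\to\hat x(t)$.
\end{enumerate}
\end{definition}

The observers \eqref{eq:gains} and the extended Kalman filter satisfy (R1) by substitution and (R2) by Gr\"onwall's inequality. The observer of Theorem~\ref{thm:bank} is also regular, because its resets commute with translations and depend continuously on the data.

For a box $\M$, adjoin a measured scalar state $\vartheta$ by setting
\[
\M^+\coloneqq\left\{\begin{bmatrix}0&0\\ \xi&M\end{bmatrix}:\ \xi\in[-1,1]^n,\ M\in\M\right\},\qquad C^+\coloneqq\diag(1,C).
\]

\begin{theorem}\label{thm:ti}
If a regular $N$-point observer for $(\M^+,C^+)$ satisfies \eqref{eq:conv}, with fixed $c$ and $\alpha$, for all time-invariant plants, then $N^*(\M,C)\le N$.
\end{theorem}

\begin{proof}
Given a plant $F$ for $\M$, run the observer on the plant $(0,F(t,x))$ with $\vartheta(0)=0$, and discard the $\vartheta$-components. This defines an $N$-point observer for $(\M,C)$, and \eqref{eq:conv} has to be verified for it. By (R2) and continuous dependence of solutions, \eqref{eq:conv} at a given time is preserved under limits in the sense of (R2).

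Suppose first that $F$ is smooth on $\R\times\R^n$, with Jacobian in $\M$ and with $\partial_tF$ bounded. For $\Omega>\sup\|\partial_tF\|$, the time-invariant plant $(\Omega,F(\vartheta/\Omega,x))$ has Jacobian in $\M^+$, so \eqref{eq:conv} holds for it. By (R1) with $d=(-\Omega,0)$, the same bound holds for $(0,F(t+\vartheta/\Omega,x))$. Letting $\Omega\to\infty$ gives the bound for $(0,F)$.

For a general plant, fix $M_0\in\M$ and a horizon $\bar t$. Let $\sat_k$ act componentwise by a smooth bounded function that has slope in $[0,1]$ and is the identity on $[-k,k]$. Define $G_k(t,x)\coloneqq F(t,\sat_kx)-M_0\sat_kx$ for $t\in[0,\bar t\,]$, and $G_k\coloneqq0$ otherwise. The Jacobian of $M_0x+G_k$ has the form $MD+M_0(I-D)$, with $M\in\M$ and $D$ diagonal with entries in $[0,1]$. It lies in $\M$ because $\M$ is a box. Since $G_k$ is bounded, mollifying $M_0x+G_k$ in $t$ gives plants of the kind already treated. These converge in the sense of (R2), because $t\mapsto G_k(t,\cdot)$ is bounded and measurable with values in the separable space $C^1(B)$. Removing the mollification and then letting $k\to\infty$ proves \eqref{eq:conv} on $[0,\bar t\,]$, and $\bar t$ is arbitrary.
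\end{proof}

\begin{corollary}\label{cor:ti}
Suppose that \eqref{eq:conv} is required, with uniform constants, only for time-invariant plants.
\begin{enumerate}
\item[(i)] For $\mathcal A_\alpha^+$ with $0<\alpha\le\alpha_0$, in dimension nine, an observer \eqref{eq:gains} with two injection gains meets the requirement, and no regular one-point observer does.
\item[(ii)] For $\mathcal B_{\lambda,T}^+$ with the parameters of Theorem~\ref{thm:hierarchy}, in dimension four, the least number of points of a regular observer that meets the requirement is $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds follow from Theorems~\ref{thm:notone}, \ref{thm:hierarchy}, and~\ref{thm:ti}. For the upper bounds, evaluate the model at the measured value of $\vartheta$, which leaves the error dynamics of Section~\ref{sec:est} unchanged. In (i), this is achieved by $H_1=L=\diag(1,0)$ and $H_2=\diag(1,K)$, with $\Pi_2$ the projection onto $z_2$, and the error in $\vartheta$ decays like $e^{-t}$. In (ii), the measured $\vartheta$ serves as its own estimate, and regularity is retained.
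\end{proof}

\section{Conclusion}\label{sec:conc}

For observers designed from Jacobian bounds and required to serve all time-varying plants, simultaneous evaluation points cannot be traded for speed or memory. Every number of points is the exact requirement for some box in dimension three, and two constant injection gains can succeed where every one-point observer fails. For regular observers, both statements extend to time-invariant plants at the cost of one state.

The lower bounds are worst-case statements about deterministic observers. They do not rule out a simpler observer for an individual plant, and the examples have large Jacobian bounds that were not optimized. Measurement noise was not considered.

Two questions remain open. The observer that attains $N^*=N$ uses resets, and it is not known whether $N\ge3$ constant injection gains can outperform all $(N-1)$-point observers. It is also not known whether randomly placed evaluation points can collapse the hierarchy.

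\end{document}
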